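# Rigidity of Sampling Algorithms for Stochastic Optimal Control: MPPI Is Consistent Only for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive path integral (MPPI) control estimates the mean of a Gibbs measure. In a single-stage problem with Gaussian noise and quadratic cost, this mean gives the optimal control, although no admissible control produces the Gibbs measure itself. This paper determines all costs with that property. In any dimension, and without smoothness or convexity, exactness on a set of initial states of positive measure forces the cost to be quadratic. The same holds when the Gibbs weight is replaced by any other weight function. The result extends to multi-stage problems, including underactuated controllable linear systems, and an analogue is proved for the ensemble Kalman interacting particle system (IPS). For convex costs with $\beta$-Lipschitz gradient in dimension $d$, the worst-case excess cost of infinite-sample MPPI is of order $d\min\{\beta,\beta^4\}$.

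## I. Introduction

Consider the single-stage stochastic optimal control problem (SOCP)

$$\min_{u\in\mathbb R^d}\; J(u):=\tfrac12|u|^2+\mathsf E\,c(x_0+u+V),\qquad V\sim\mathcal N(0,I_d), \tag{1}$$

where $c:\mathbb R^d\to[0,\infty)$ is Borel. The only standing assumption is that $\mathsf E\,c(x+V)<\infty$ for all $x$. The associated Gibbs measure is

$$\rho^\star(dy)\propto e^{-c(y)}\,\mathcal N(x_0,I_d)(dy).$$

For $c(y)=\frac12|y|^2$, Joshi, Taghvaei and Mehta [1, Sec. II-A] make two observations. First, $\rho^\star$ is the law of the state only under a control that anticipates the noise. Second, the optimal control is nevertheless

$$u^*=\int y\,\rho^\star(dy)-x_0. \tag{2}$$

Both algorithms in [1] rely on (2) to turn samples into a control.

MPPI estimates (2) by importance sampling. To allow for a change of temperature or a shaped cost, call a Borel function $w\ge0$ a *weight* if $0<\mathsf E\,w(x+V)<\infty$ for all $x$. The algorithm has three steps:

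1. Draw $V^1,\dots,V^N$ independently from $\mathcal N(0,I_d)$.
2. Evaluate $w^i=w(x_0+V^i)$.
3. Return $u_w^{(N)}=\sum_i w^iV^i/\sum_i w^i$, with $0/0=0$.

As $N\to\infty$, the output converges almost surely to

$$u_w(x_0):=\frac{\mathsf E[V\,w(x_0+V)]}{\mathsf E[w(x_0+V)]}. \tag{3}$$

Standard MPPI uses $w=e^{-c}$. Sampling around a nominal control, with the usual likelihood correction, gives the same limit.

### A. Aims and contributions

The question of this paper is: *for which costs is (2) true, and when it is false, can another weight repair it?* There are four contributions.

1. If $u_w(x_0)$ is optimal on a set of initial states of positive measure, then $c$ is quadratic and $w\propto e^{-c}$ (Prop. 1). For a convex non-quadratic cost, the error is bounded away from zero uniformly over all weights (Prop. 3). Iterating MPPI to a fixed point does not restore exactness (Prop. 4).
2. Exactness over a finite horizon is characterized for fully actuated nonlinear systems and for controllable linear systems (Prop. 2).
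3. For a non-quadratic cost, the IPS is also inexact at almost every state, except possibly for a discrete set of scalings of the cost. There are no exceptions when $d=1$ or when the observation function is polynomial (Prop. 5).
4. The worst-case excess cost of (2) over smooth convex costs is determined up to a universal constant (Prop. 6).

The idea behind Prop. 1 is that the noise makes the expected cost an entire function of the control. Exactness then gives the mean map of an exponential family an entire inverse. This prevents its Laplace transform from having complex zeros, and a growth bound forces the family to be Gaussian.

### B. Related literature

In continuous time, the path integral formula is exact for general state costs [2]. The discrete-time algorithm is derived in [3] by projecting the Gibbs measure onto the controlled laws. Its bias relative to the *deterministic* optimum is bounded in [4], [5], and its iterates are studied in [6], [7]. In [4, Sec. III-B], the link to the open-loop *stochastic* optimum is described as a heuristic whose suboptimality is unclear. Props. 1 and 6 address that point. The sequel [8] to [1] treats Kullback–Leibler control over randomized policies, where the Gibbs policy is optimal, and analyzes the sampling error in the linear quadratic case.

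Problem (1) is also variational inference in a Gaussian location family, for which symmetry of the target is a sufficient condition to recover the mean [9]. Prop. 1 gives a necessary and sufficient condition once the target is allowed to tilt.

Every posterior mean under Gaussian noise is the proximal map of some penalty [10]. Whether one penalty can serve several noise levels is examined in [11], [12]. Prop. 1 concerns one noise level and shows that the penalty is a Gaussian average of a nonnegative function only in the quadratic case. Exactness of the ensemble Kalman update as a conditioning rule, a different requirement from optimality of a control, is characterized in [13].

Complex continuation of the mean map of a one-dimensional exponential family is used in [14]. Identifying a Gaussian from a zero-free transform of order two goes back to Cramér [15]. The step supplied here is the absence of zeros in every dimension (Lemma 1).

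### C. Outline

Sec. II characterizes when the Gibbs mean is optimal. Sec. III treats the bias of the two algorithms, and Sec. IV works out an example. Proofs are in the appendices.

**Notation:** Write $\mathsf Pg(x):=\mathsf E\,g(x+V)$, so that $u_w=\nabla\log\mathsf Pw$. A function is *quadratic* if it equals a polynomial of degree at most two almost everywhere (a.e.). A set is *non-null* if it is not contained in a set of Lebesgue measure zero. The Jacobian of $F$ is $DF$.

## II. Relation of the Gibbs mean to optimal control

### A. Single-stage problem

**Proposition 1.** *Consider (1) and a weight $w$. The following are equivalent.*

1. *$u_w(x_0)$ is optimal for all $x_0$ in a non-null set.*
2. *$u_w(x_0)$ is optimal for all $x_0\in\mathbb R^d$.*
3. *$c$ is quadratic, and $w=\kappa e^{-c}$ a.e. for some $\kappa>0$.*

*Proof:* See App. B.

Thus, for a non-quadratic cost, (2) fails at almost every initial state. Discontinuous obstacle penalties are included.

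**Remark 1.** Consider a nonlinear system $X_{t+1}=f(X_t,U_t+V_{t+1})$ with a fixed initial state. Let the control sequence $U$ be open-loop, with cost $\frac12|U-r|^2$ around a reference input $r$. This is (1) with $x_0=r$ and with $c$ the rollout cost as a function of the input sequence. Hence MPPI misses the open-loop optimum for almost every $r$, unless the rollout cost is quadratic.

### B. Multi-stage problem

Now minimize, over adapted controls,

$$\mathsf E\sum_{t=0}^{T-1}\Big(\tfrac12|U_t|^2+c_{t+1}(X_{t+1})\Big),\qquad X_{t+1}=f(X_t)+B(U_t+V_{t+1}). \tag{4}$$

Here $B\in\mathbb R^{d\times k}$ and the $V_t$ are independent $\mathcal N(0,I_k)$. The functions $f$ and $c_t\ge0$ are continuous with polynomial growth. The infinite-sample MPPI action is

$$\hat u_t(x)=\frac{\mathsf E\big[V_{t+1}\,e^{-\sum_{s>t}c_s(X_s)}\mid X_t=x\big]}{\mathsf E\big[e^{-\sum_{s>t}c_s(X_s)}\mid X_t=x\big]},$$

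with expectations taken under $U\equiv0$. Define the Bellman operator

$$\mathsf QW(y):=\min_u\Big\{\tfrac12|u|^2+\mathsf E\,W(y+B(u+V))\Big\}.$$

It maps nonnegative quadratics to nonnegative quadratics.

**Proposition 2.** *Consider (4).*

1. *Let $B=I_d$, and let $f$ be $C^1$ with $\det Df\ne0$ a.e. Then $\hat u_0(x)$ is an optimal first action on a non-null set if and only if there are nonnegative quadratic polynomials $q_1,\dots,q_T$ such that*
$$c_T=q_T,\qquad c_t=q_t-(\mathsf Qq_{t+1})\circ f,\quad 1\le t<T.$$
*In that case $\hat u_t(x)$ is optimal for all $t$ and $x$.*
2. *Let $f(x)=Ax$ with $A$ invertible and $(A,B)$ controllable, and let $T\ge d$. Let $c_t=a_tc$ with $a_t\ge0$ and $a_T>0$. Then $\hat u_t(x)$ is optimal for all $t$ and $x$ if and only if $c$ is quadratic.*

*Proof:* See App. C.

**Remark 2.** In part 1, the first action alone constrains the cost at every later stage. Part 2 covers time-invariant, discounted and purely terminal costs, even with a single input.

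**Remark 3.** In [4, Sec. III-A], the continuous-time formula is carried over to discrete-time input-affine systems. Prop. 2 shows that this is in general an approximation. For the example there, with $f(x)=x-\frac12\sin3x$ and terminal cost $(x-1)^6+x$ (taking unit noise variance and control weight), the first action is suboptimal at almost every state.

## III. Bias of the sampling algorithms

### A. MPPI

The weights form an infinite-dimensional class, so Prop. 1 leaves open whether tuning $w$ can make the error arbitrarily small. For convex costs it cannot.

**Proposition 3.** *Let $c$ be convex and not quadratic, with optimal control $u^*(x_0)$. For every open ball $O\subset\mathbb R^d$,*

$$\delta:=\inf_w\int_O|u_w(x_0)-u^*(x_0)|^2\,dx_0>0 .$$

*Proof:* See App. D.

By Fatou's lemma, every weight then satisfies $\liminf_N\int_O\mathsf E|u_w^{(N)}-u^*|^2\,dx_0\ge\delta$.

**Remark 4.** Convexity cannot be dropped. For $d=1$ and $c(y)=\frac14(y^2-4)^2$,

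$$\mathsf Pc(m)+\tfrac12m^2=\tfrac14(m^4+11),$$

so $x_0+u^*=x_0^{1/3}$. There is a totally skewed $\frac43$-stable density $p$ with $\int e^{xy}p(y)\,dy=\exp(\frac34x^{4/3})$ for $x\ge0$ [16, Prop. 1.2.12]. The weights

$$w_n(y)=e^{y^2/2}p(y)\mathbf 1_{\{|y|\le n\}}$$

therefore give $u_{w_n}\to u^*$ locally uniformly on $(0,\infty)$. The untruncated function is exact for every $x_0>0$. It escapes Prop. 1 only because its Gaussian average is infinite for $x_0<0$.

Another common form of MPPI omits the likelihood correction and iterates. For a temperature $\lambda>0$ and a covariance $\Sigma\succ0$, its infinite-sample update is

$$\bar u\mapsto\frac{\mathsf E[U e^{-S(U)/\lambda}]}{\mathsf E[e^{-S(U)/\lambda}]},\qquad U\sim\mathcal N(\bar u,\Sigma),\quad S(U)=\tfrac12|U|^2+c(x_0+U). \tag{5}$$

**Proposition 4.** *Fix $\lambda$ and $\Sigma$. Suppose that, for every $x_0$ in a non-null set, some optimal control of (1) is a fixed point of (5). Then $c$ is quadratic.*

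*Proof:* See App. B.

### B. Interacting particle system

Let $c=\frac1{2\tau}|h|^2$, with $h:\mathbb R^d\to\mathbb R^p$ Borel and $\tau>0$. In the dual filtering problem, $h$ is the observation function and $\tau I_p$ is the noise covariance. The mean-field ensemble Kalman update of [1], [8] is

$$\bar Y_1=\bar Y_0-\Gamma(C+\tau I_p)^{-1}\big(h(\bar Y_0)+\bar W\big),$$

where $\bar Y_0\sim\mathcal N(x_0,I_d)$ and $\bar W\sim\mathcal N(0,\tau I_p)$ are independent, $\Gamma=\operatorname{cov}(\bar Y_0,h(\bar Y_0))$ and $C=\operatorname{cov}(h(\bar Y_0))$. By the law of large numbers, the particle estimate of the control converges to

$$u_{\rm IPS}(x_0,\tau)=-\Gamma(x_0)\big(C(x_0)+\tau I_p\big)^{-1}\mathsf Ph(x_0). \tag{6}$$

**Proposition 5.** *Suppose $|h|^2$ is not quadratic. Let $\mathcal E$ be the set of $\tau>0$ for which (6) is optimal for (1) on a non-null set of $x_0$.*

1. *The set $\mathcal E$ has no accumulation point in $(0,\infty)$.*
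2. *If $d=1$, or if $h$ is a polynomial map, then $\mathcal E$ is empty.*

*Proof:* See App. E.

### C. Scaling of the bias with dimension and curvature

Define the excess cost of standard infinite-sample MPPI by

$$\mathcal R(c,x_0):=J\big(u_{e^{-c}}(x_0)\big)-\min_uJ(u).$$

**Proposition 6.** *Let $\mathcal R(d,\beta)$ be the supremum of $\mathcal R(c,x_0)$ over $x_0\in\mathbb R^d$ and convex $c\ge0$ with $\beta$-Lipschitz gradient. For all $d\ge1$ and $\beta>0$,*

$$\frac{d\,\beta^4}{1600\pi(1+\beta)^3}\;\le\;\mathcal R(d,\beta)\;\le\;\frac d2\min\Big\{1,\frac{\beta^2}4\Big\}\big(\beta-\log(1+\beta)\big).$$

*Both bounds are within universal constant factors of $d\min\{\beta,\beta^4\}$.*

*Proof:* See App. F.

## IV. Worked example

Take the soft wall $c(y)=\frac\beta2\sum_j(y_j)_+^2$ with $x_0=0$. For the IPS, take $h_j(y)=\sqrt\beta\,(y_j)_+$ and $\tau=1$. The coordinates decouple, and Gaussian integration gives, in each coordinate,

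$$u_{\rm MPPI}=-\sqrt{\frac2\pi}\Big(1-\frac1{\sqrt{1+\beta}}\Big),\qquad u_{\rm IPS}=-\frac{\beta/(2\sqrt{2\pi})}{1+\beta(\pi-1)/(2\pi)}. \tag{7}$$

The optimal control solves $u+\beta\,\mathsf E(u+V)_+=0$. Table I compares the three.

| | Optimal | MPPI | IPS |
|---|---|---|---|
| Control per coordinate, $\beta=3$ | $-0.549$ | $-0.399$ | $-0.296$ |
| Excess cost as $\beta\to0$ | $0$ | $\Theta(d\beta^4)$ | $\sim d\beta^2/(16\pi)$ |

*Table I: Infinite-sample controls for the soft wall.*

In the quadratic problem of [1], the sampling error of the IPS scales much better with $d$. In this example, MPPI has the smaller bias.

## V. Conclusion and future work

The identity between the Gibbs mean and the optimal control characterizes quadratic costs. For any other cost, the error of MPPI has a component that no sample size or weight function removes.

Three questions are not settled here: whether $\mathcal E$ in Prop. 5 is always empty, how to bound $\delta$ in Prop. 3 explicitly, and what happens for non-Gaussian noise.

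## Appendix A. Mean maps with an entire inverse

Write $x$ for $x_0$, and set

$$\psi(m):=\tfrac12|m|^2+\mathsf Pc(m)\ \ge\ \tfrac12|m|^2 .$$

Three standard facts are used throughout.

**(F1)** If $\mathsf P|g|<\infty$ on $\mathbb R^d$, then

$$\mathsf Pg(x)=e^{-x^\top x/2}\int e^{x^\top y}g(y)\,\mathcal N(0,I_d)(dy)$$

extends to an entire function on $\mathbb C^d$. It determines $g$ a.e., by uniqueness of Laplace transforms. Since $\mathsf P$ changes a quadratic only by a constant, $c$ is quadratic whenever $\psi$ is.

**(F2)** A real-analytic function on $\mathbb R^d$ that vanishes on a non-null set is zero. An entire function that vanishes on $\mathbb R^d$ is zero.

**(F3)** If $u$ is optimal at $x$, then $m=x+u$ minimizes $\psi(m)-x^\top m$. Hence $\nabla\psi(m)=x$.

**Lemma 1.** *Let $M:\mathbb C^d\to\mathbb C$ and $\Theta:\mathbb C^d\to\mathbb C^d$ be entire, with $M\circ\Theta\not\equiv0$ and*

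$$(\nabla M)(\Theta(z))=z\,M(\Theta(z)),\qquad z\in\mathbb C^d. \tag{8}$$

*Then $M=e^\Lambda$ with $\Lambda$ entire, and $\nabla\Lambda$ and $\Theta$ are mutually inverse. If also $|M(z)|\le Ke^{K|z|^2}$ for some $K$, then $\Theta$ is affine.*

*Proof:* Put $g=M\circ\Theta$. By (8), $\nabla g(z)=g(z)\,D\Theta(z)^\top z$. On each complex line through a point where $g\ne0$, the function $g$ thus solves a first-order homogeneous linear differential equation with an entire coefficient. So $g$ has no zeros, and $g=e^\ell$ with $\ell$ entire.

The set $\Omega=\{M\ne0\}$ is open and connected, being the complement of a proper analytic set. It contains $\Theta(\mathbb C^d)$. The map $R=\nabla M/M$ is holomorphic on $\Omega$, and $R\circ\Theta=\mathrm{id}$.

It follows that $D\Theta$ is invertible, so $\Theta(\mathbb C^d)$ is open. On that open set $\Theta\circ R=\mathrm{id}$, and the identity theorem extends this equality to $\Omega$. Therefore

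$$M=g\circ R=e^{\ell\circ R}\quad\text{on }\Omega. \tag{9}$$

Suppose $M(a)=0$. Restrict $M$ to a complex line through $a$ that meets $\Omega$. A small circle around $a$ in this line lies in $\Omega$. By the argument principle, $M$ has positive winding number along it. By (9), the winding number is zero. This contradiction gives $\Omega=\mathbb C^d$, and the first claim holds with $\Lambda=\ell\circ R$.

Under the growth bound, $\operatorname{Re}\Lambda(z)\le\log K+K|z|^2$. The Borel–Carathéodory inequality on lines through the origin shows that $\Lambda$ is a polynomial of degree at most two. So $\nabla\Lambda$ and its inverse are affine. ∎

**Lemma 2.** *Let $\nu\ne0$ be a positive measure such that $M(x)=\int e^{x^\top y}\nu(dy)$ is finite on $\mathbb R^d$. If $(\nabla\log M)(\nabla\psi(m))=m$ for all $m$ in a non-null set, then $c$ is quadratic.*

*Proof:* By (F1) and (F2), equation (8) holds with $\Theta=\nabla\psi$. By Lemma 1, $\nabla\psi$ is a bijection of $\mathbb R^d$ with inverse $\nabla\log M$. The function

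$$m\mapsto\log M(\nabla\psi(m))-m^\top\nabla\psi(m)+\psi(m)$$

has zero gradient, so it equals a constant $K_0$. Writing $x=\nabla\psi(m)$,

$$\log M(x)=K_0+m^\top x-\psi(m)\le K_0+\tfrac12|x|^2 .$$

Since $|M(z)|\le M(\operatorname{Re}z)$, the growth bound of Lemma 1 holds. Thus $\nabla\psi$ is affine, and (F1) applies. ∎

## Appendix B. Proofs of Props. 1 and 4

### A. Proof of Prop. 1

Assume 3. Then $c$ is a convex quadratic, and $J(u)$ differs from $\frac12|u|^2+c(x+u)$ by a constant. The Gibbs measure is Gaussian, so its mean is its mode. Hence $u_{e^{-c}}(x)$ is the unique optimal control. This gives 2, and 2 implies 1.

Assume 1, on a non-null set $E$. Let $M$ be the Laplace transform of $w(y)\,\mathcal N(0,I_d)(dy)$. By (F1), $x+u_w(x)=\nabla\log M(x)$. Put

$$Z=\{m\in\mathbb R^d:(\nabla\log M)(\nabla\psi(m))=m\}.$$

By (F3), $E\subset\nabla\psi(Z)$. Smooth maps of $\mathbb R^d$ send null sets to null sets, so $Z$ is non-null. Lemma 2 shows that $c$ is quadratic.

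By uniqueness of the optimal control, $\nabla\log\mathsf Pw=\nabla\log\mathsf Pe^{-c}$ on $E$, and hence everywhere by (F2). So $\mathsf Pw=\kappa\,\mathsf Pe^{-c}$, and (F1) gives $w=\kappa e^{-c}$ a.e. ∎

### B. Proof of Prop. 4

Let $M$ be the Laplace transform of

$$\nu(dy)=\exp\Big(-\frac{c(y)+|y|^2/2}{\lambda}-\frac12y^\top\Sigma^{-1}y\Big)dy .$$

Then $|M(z)|\le Ke^{\lambda|z|^2/2}$ for some $K$. With $m=x+\bar u$, the fixed point equation of (5) reads

$$m=(\nabla\log M)(x/\lambda+\Sigma^{-1}m).$$

Set $\Theta(m)=\nabla\psi(m)/\lambda+\Sigma^{-1}m$ and $Z=\{m\in\mathbb R^d:(\nabla\log M)(\Theta(m))=m\}$. By (F3), the non-null set in the statement lies in $\nabla\psi(Z)$. So $Z$ is non-null, and (8) holds by (F2). By Lemma 1, $\Theta$ is affine, so $\psi$ and $c$ are quadratic. ∎

## Appendix C. Proof of Prop. 2

Let $\mathsf GW(y):=-\log\mathsf E\,e^{-W(y+BV)}$. Both $\mathsf Q$ and $\mathsf G$ preserve the class of continuous nonnegative functions of polynomial growth. Define $W_T=\hat W_T=c_T$ and

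$$W_t=c_t+(\mathsf QW_{t+1})\circ f,\qquad \hat W_t=c_t+(\mathsf G\hat W_{t+1})\circ f .$$

By dynamic programming, an action is optimal at $(t,x)$ exactly when it attains the minimum in $\mathsf QW_{t+1}(f(x))$. By the Markov property,

$$\hat u_t(x)=\frac{\mathsf E\big[Ve^{-\hat W_{t+1}(f(x)+BV)}\big]}{\mathsf E\big[e^{-\hat W_{t+1}(f(x)+BV)}\big]}.$$

If $W(y+Bv)=\frac12v^\top Hv+b^\top v+e$ for all $v$, with $H\succeq0$, then completing the square gives

$$\mathsf QW(y+Bv)=\tfrac12|v|^2-\tfrac12(v-b)^\top(I+H)^{-1}(v-b)+e+\tfrac12\operatorname{tr}H. \tag{10}$$

The same formula holds for $\mathsf GW$, with $\log\det(I+H)$ in place of $\operatorname{tr}H$.

### A. Sufficiency in both parts

Under either condition, every $W_t$ is quadratic. By (10) and backward induction, $\hat W_t-W_t$ is constant. Apply Prop. 1 in dimension $k$ to the cost $v\mapsto W_{t+1}(f(x)+Bv)$. It shows that $\hat u_t(x)$ is optimal.

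### B. Necessity in part 1

Off a null set, $f$ is a local diffeomorphism. So it sends non-null sets to non-null sets, and its image contains an open ball $O$. Prop. 1, with cost $W_1$ and weight $e^{-\hat W_1}$, shows that $W_1$ is quadratic and $\hat W_1-W_1$ is constant.

Suppose $\hat W_t-W_t$ is constant for some $t<T$. Then $\mathsf QW_{t+1}-\mathsf G\hat W_{t+1}$ is constant on $O$, so $\mathsf QW_{t+1}$ is differentiable there. Let $u$ attain the minimum at $y\in O$. The function

$$y'\mapsto\tfrac12|y+u-y'|^2+\mathsf PW_{t+1}(y+u)$$

lies above $\mathsf QW_{t+1}$ and touches it at $y$. Therefore

$$u=-\nabla\mathsf QW_{t+1}(y)=\nabla\log\mathsf Pe^{-\hat W_{t+1}}(y).$$

Prop. 1 now shows that $W_{t+1}$ is quadratic and $\hat W_{t+1}-W_{t+1}$ is constant. By induction, the claim holds with $q_t=W_t$.

### C. Necessity in part 2

Call a function *quadratic along* a subspace if it is a polynomial of degree at most two on every translate of that subspace.

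**Lemma 3.** *Let $W\ge0$ be quadratic along $\operatorname{ran}B$, and let $\mathsf QW$ be quadratic along a subspace $\mathcal A$. Then $W$ is quadratic along $\mathcal A+\operatorname{ran}B$.*

*Proof:* Fix $y_0$. Use (10) at $y=y_0+a$ for $a\in\mathcal A$, with coefficients $H(a)$, $b(a)$, $e(a)$. For each $v$, the right side of (10) is quadratic in $a$. Its coefficients as a polynomial in $v$ are finite linear combinations of its values, so they are quadratic in $a$ too.

In particular, $(I+H(a))^{-1}$ is a bounded polynomial, so $H$ is constant. Then $b$ has degree at most two.

The Hessian of (10) in $a$ is now affine in $v$. It is positive semidefinite for every $v$, because (10) is a nonnegative quadratic in $a$. So it does not depend on $v$, which forces $b$ to be affine.

Setting $v=0$ shows that $e$ is quadratic. Hence $W(y_0+a+Bv)$ is jointly quadratic in $(a,v)$. ∎

Assume MPPI is optimal at all times and states. Fix $t\ge1$ and $y$. Since $A$ is onto, Prop. 1 applies to the cost $v\mapsto W_t(y+Bv)$ and the weight $v\mapsto e^{-\hat W_t(y+Bv)}$. So every $W_t$ is quadratic along $\operatorname{ran}B$.

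Let $\mathcal C_j=\operatorname{ran}[B,AB,\dots,A^{j-1}B]$. We show by induction on $j$ that $W_t$ is quadratic along $\mathcal C_j$ for $j\le t\le T$. The case $j=1$ was just proved.

Suppose the claim holds for some $j<T$. Then $c=W_T/a_T$ is quadratic along $\mathcal C_j$. For $j\le t<T$, so is

$$(\mathsf QW_{t+1})\circ A=W_t-a_tc .$$

Since $A$ is invertible, $\mathsf QW_{t+1}$ is quadratic along $A\mathcal C_j$. By Lemma 3, $W_{t+1}$ is quadratic along $A\mathcal C_j+\operatorname{ran}B=\mathcal C_{j+1}$. This completes the induction.

Finally, $\mathcal C_d=\mathbb R^d$ and $d\le T$, so $c$ is quadratic. ∎

## Appendix D. Proof of Prop. 3

Here $\nabla^2\psi\succeq I$. So the Legendre transform $\psi^*$ is real-analytic on $\mathbb R^d$, and $x+u^*(x)=\nabla\psi^*(x)$.

Suppose $\delta=0$. Then there are positive measures $\nu_n$ whose log-Laplace transforms satisfy $\nabla\Lambda_n\to\nabla\psi^*$ in $L^2(O)$. Multiply each $\nu_n$ by a suitable constant. By the Poincaré inequality, a subsequence then has $\Lambda_n\to\psi^*$ a.e. in $O$. Convex functions that converge on a dense subset of $O$ converge locally uniformly [17, Thm. 10.8], so the convergence holds throughout $O$.

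Let $a$ be the center of $O$. The moment generating functions of the probability measures $e^{a^\top y-\Lambda_n(a)}\nu_n(dy)$ converge near $\theta=0$ to

$$\chi(\theta)=\exp\big(\psi^*(a+\theta)-\psi^*(a)\big).$$

By tightness and uniform integrability, a weak limit point $\pi$ has moment generating function $\chi$ near $0$.

Fix $\theta$, and let $t_0$ be the supremum of those $t>0$ for which $\int e^{t\theta^\top y}\pi(dy)$ is finite. By analyticity, the integral equals $\chi(t\theta)$ on $[0,t_0)$. Landau's theorem states that a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [18, Ch. II, Thm. 5b]. Since $t\mapsto\chi(t\theta)$ is analytic on $\mathbb R$, it follows that $t_0=\infty$.

Thus $e^{-a^\top y}\pi(dy)$ has Laplace transform $\exp(\psi^*(x)-\psi^*(a))$ on all of $\mathbb R^d$. By Lemma 2, $c$ is quadratic, a contradiction. ∎

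## Appendix E. Proof of Prop. 5

Write $u=u_{\rm IPS}$ and $g=\frac12\mathsf P|h|^2$. By (F1), the functions $g$, $\mathsf Ph$, $C$ and $\Gamma=(D\mathsf Ph)^\top$ are entire. Hence $u$ is real-analytic on $\mathbb R^d\times(0,\infty)$. By (F2) and (F3), every $\tau\in\mathcal E$ satisfies

$$\tau u(x,\tau)+\nabla g\big(x+u(x,\tau)\big)=0,\qquad x\in\mathbb R^d. \tag{11}$$

### A. Part 1

**Lemma 4.** *Let $v:\mathbb R^d\to\mathbb R^d$ be real-analytic, with $Dv$ symmetric and $(Dv)v=\lambda v$ for a constant $\lambda$. Then $v$ is affine.*

*Proof:* Along the flow of $v$, one has $\dot v=\lambda v$. Integrating gives

$$v(x+tv(x))=(1+\lambda t)v(x)$$

for small $t$, and then for all real $t$ by analyticity. Differentiating in $x$,

$$Dv(x+tv(x))\,\big(I+tDv(x)\big)=(1+\lambda t)\,Dv(x).$$

Apply this to an eigenvector of $Dv(x)$ with eigenvalue $\mu\ne0$, taking $t=-1/\mu$. The result is $\mu=\lambda$.

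So the spectrum of $Dv$ lies in $\{0,\lambda\}$. Hence $Dv$ is bounded and, by continuity, $\operatorname{div}v$ is constant. Symmetry gives $\Delta v=\nabla\operatorname{div}v=0$. The entries of $Dv$ are bounded harmonic functions, so they are constant. ∎

Suppose $\mathcal E$ accumulates in $(0,\infty)$. Then (11) holds for all $\tau>0$. Put $K=\nabla^2g(x+u)$. Differentiating (11) in $x$ and in $\tau$ gives

$$(\tau I+K)(I+Du)=\tau I,\qquad u+(\tau I+K)\,\partial_\tau u=0. \tag{12}$$

Hence $Du$ is symmetric, and

$$\tau\,\partial_\tau u+u+(Du)^\top u=0. \tag{13}$$

Choose a small ball around a point where $C(x)$ has the largest number of distinct eigenvalues. On this ball, the distinct eigenvalues $\lambda_i(x)\ge0$ and their spectral projections are analytic. So (6) takes the form

$$u(x,\tau)=-\sum_{i=1}^r\frac{v_i(x)}{\tau+\lambda_i(x)}, \tag{14}$$

with analytic $v_i$. Terms with $v_i\equiv0$ are omitted.

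Now (13) is an identity between rational functions of $\tau$. Its coefficient of $(\tau+\lambda_i)^{-3}$ is $-|v_i|^2\nabla\lambda_i$, so each $\lambda_i$ is constant. Symmetry of $Du$ then makes each $Dv_i$ symmetric. The coefficient of $(\tau+\lambda_i)^{-2}$ gives $(Dv_i)v_i=\lambda_iv_i$.

The Cauchy matrix $\big(1/(j+\lambda_i)\big)_{i,j\le r}$ is invertible. So each $v_i$ is a fixed linear combination of $u(\cdot,1),\dots,u(\cdot,r)$ and extends analytically to $\mathbb R^d$. Equation (14) and the identities for $v_i$ extend with it.

By Lemma 4, $u$ is affine in $x$. By (12), the map $x\mapsto x+u$ is then a bijection and $K$ is constant in $x$. Thus $g$ is quadratic, and so is $|h|^2$ by (F1). This is a contradiction. ∎

### B. Part 2

Let $\tau\in\mathcal E$ and $R(x)=x+u(x,\tau)$. Then (11) reads $\nabla\psi\circ R=\mathrm{id}$. It suffices to show that $\psi$ is quadratic.

*Case $d=1$.* The function $R$ is meromorphic on $\mathbb C$, and $\psi'(R(z))=z$ away from its poles. At a pole, $R$ would map a punctured disc onto a set containing the exterior of a disc. The entire function $\psi'$ would then be bounded, hence constant, which is impossible. So $R$ is entire and injective, and therefore affine. Hence $\psi'$ is affine.

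*Case $h$ polynomial.* Now $\psi$ is a polynomial and $R$ is rational without real poles. Since $DR$ is invertible, $R\circ\nabla\psi=\mathrm{id}$ on an open set, and hence on $\mathbb R^d$. So $\nabla^2\psi$ is nowhere singular. It is positive semidefinite at a minimizer of $\psi$, so it is positive definite everywhere. Thus $R(x)$ minimizes $\psi(m)-x^\top m$.

Suppose $n=\deg\psi>2$. The top homogeneous part $\psi_n=\lim_{t\to\infty}t^{-n}\psi(t\,\cdot)$ is convex and nonnegative, so its zero set is a proper subspace. Let $e$ be a unit vector orthogonal to this subspace, and put $z_t=R(te)/t$. Minimality gives

$$\tfrac12t^2|z_t|^2\le\psi(tz_t)\le\psi(0)+t^2e^\top z_t .$$

So as $t\to\infty$, the vector $z_t$ is bounded and $\psi(tz_t)=O(t^2)$. Every limit point of $z_t$ is therefore a zero of $\psi_n$, which gives $e^\top R(te)=o(t)$.

Being rational in $t$ without real poles, $e^\top R(te)$ is then bounded on $[0,\infty)$, say by $K_1$. Minimality and $\psi\ge0$ give

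$$\psi(m)-te^\top m\ge-tK_1\qquad\text{for all }m\text{ and }t>0.$$

Letting $t\to\infty$ yields $e^\top m\le K_1$ for all $m$, which is absurd. ∎

## Appendix F. Proof of Prop. 6

Put $L=1+\beta$.

### A. Upper bound

Write $\rho^\star(dy)=e^{-\phi(y)}dy$, so that $\phi(y)=c(y)+\frac12|y-x|^2$ up to a constant. Let $m$ be the mean of $\rho^\star$, and let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of its covariance. Set $\gamma=\mathcal N(m,I_d)$ and $\mathcal D=\mathrm{KL}(\gamma\,\|\,\rho^\star)$. For every $u$,

$$\mathrm{KL}\big(\mathcal N(x+u,I_d)\,\|\,\rho^\star\big)=J(u)+\log\mathsf Pe^{-c}(x).$$

The left side is nonnegative, so $\mathcal R(c,x)\le\mathcal D$.

Hargé's inequality [19] states that if a probability measure $\rho$ has a log-concave density with respect to a Gaussian measure $\gamma$ with the same mean, then $\rho(g)\le\gamma(g)$ for convex $g$. Apply it to $\rho^\star$ and $g(y)=\frac L2|y-m|^2-\phi(y)$:

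$$\gamma(\phi)\le\rho^\star(\phi)+\frac L2\sum_j(1-\sigma_j).$$

Here $\rho^\star(\phi)$ is the differential entropy of $\rho^\star$, which is at most $\frac12\sum_j\log(2\pi e\sigma_j)$. Therefore

$$\mathcal D=\gamma(\phi)-\frac d2\log(2\pi e)\le\frac12\sum_j\big(L(1-\sigma_j)+\log\sigma_j\big)\le\frac d2(\beta-\log L).$$

It remains to show $\mathcal R(c,x)\le\beta^2\mathcal D/4$. Since $\rho^\star(\nabla\phi)=0$ and the two measures have the same mean,

$$\nabla J(m-x)=\gamma(\nabla\phi)=\int\Big(\nabla c(y)-\frac\beta2y\Big)\,(\gamma-\rho^\star)(dy).$$

The integrand is $\frac\beta2$-Lipschitz. Since $\phi$ is $1$-strongly convex, the transportation inequality [20] bounds the quadratic Wasserstein distance between $\gamma$ and $\rho^\star$ by $\sqrt{2\mathcal D}$. As $J$ is also $1$-strongly convex,

$$\mathcal R(c,x)\le\tfrac12|\nabla J(m-x)|^2\le\frac{\beta^2}4\,\mathcal D .$$

### B. Lower bound

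Use the example of Sec. IV. The excess cost adds over coordinates, so take $d=1$. Put $s=L^{-1/2}$. By (7), the MPPI control is $m=-2(1-s)/\sqrt{2\pi}$.

One has $J'(u)=u+\beta k(u)$, where $k(u)=\mathsf E(u+V)_+$. Here $k(0)=1/\sqrt{2\pi}$, $k'(0)=\frac12$, and $k''\ge e^{-1/\pi}/\sqrt{2\pi}$ on $[m,0]$. Since $e^{-1/\pi}/\pi>\frac15$, Taylor's formula gives

$$\sqrt{2\pi}\,k(m)\ge s+\tfrac15(1-s)^2 .$$

Using $\beta s=(1-s^2)/s$,

$$\sqrt{2\pi}\,J'(m)\ge(1-s)^2\Big(\frac1s+\frac\beta5\Big)\ge\frac L5(1-s)^2 .$$

Finally, $J''\le L$ and $1-s\ge\beta/(2L)$. Hence

$$\mathcal R(c,0)\ge\frac{J'(m)^2}{2L}\ge\frac{L(1-s)^4}{100\pi}\ge\frac{\beta^4}{1600\pi L^3}.\qquad∎$$
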